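\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\SRWA}{\texttt{SRWA}}
\newcommand{\Alfa}{\texttt{Alfa}}
\newcommand{\T}{\boldsymbol{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\pool}{\mathbb{L}}
\newcommand{\pup}{p_{\uparrow}}
\newcommand{\pdown}{p_{\downarrow}}
\DeclareMathOperator{\Vars}{Vars}
\DeclareMathOperator{\Imp}{Imp}
\DeclareMathOperator{\Res}{Res}

\title{The Inherent Hardness of Formulas for Schöning's Random Walk:\\ A Width Threshold for Implied Clauses}
\author{Claude}
\date{Autonomous unpublished manuscript}

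\begin{document}
\maketitle

\begin{abstract}
Adding implied clauses to a formula leaves its solutions unchanged, but it can change the runtime of stochastic local search drastically. Lorenz and Wörz studied the distribution of the expected runtime when such clauses are drawn at random. They read the left endpoint of this distribution as an inherent hardness of the instance, which no choice of clauses removes. We ask how large this inherent hardness can be for Schöning's random walk.

Fix $k\ge3$ and $w\ge k$. Allow any set of implied clauses of width at most $w$, without new variables or repeated clauses, to be added to a satisfiable $k$-CNF formula with $n$ variables. The answer has a threshold at $w=2k-2$. Below it, the worst-case inherent hardness is $\big(\frac{2(k-1)}{w}\big)^{n+o(n)}$ with the best restart time and $\big(\frac{k-1}{w-k+1}\big)^{n+o(n)}$ without restarts. Above it, it is $\Theta(n)$. At the threshold, it is $\Theta(n^2)$ for $k\ge4$ and lies between $\Omega(n^2)$ and $O(n^{7/3})$ for $k=3$.

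The upper bounds use only clauses that are subsumed by original clauses. These clauses are built from a solution, so no SAT algorithm follows. The main lower bounds come from dense formulas whose narrow implied clauses are either misleading or too few to matter. We also show that no set of resolvents, of any width, improves Schöning's worst-case bound by more than a polynomial factor.
\end{abstract}

\section{Introduction}

\emph{Stochastic local search} (SLS) looks for a satisfying assignment of a CNF formula by flipping one variable at a time. Its simplest representative is Schöning's random walk algorithm \SRWA{}, which picks a falsified clause at random and flips a random variable of that clause. On a satisfiable formula with $n$ variables, the walk needs $O(n^2)$ flips in expectation if the clauses have width two~\cite{Pap91}. For width $k\ge3$, it needs at most $n^{O(1)}(2(k-1)/k)^n$ flips in expectation when it is restarted regularly~\cite{Sch02}.

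The runtime depends on the clauses and not just on the set of solutions. One can therefore try to help the walk by adding clauses that the formula already implies. The solver \texttt{GapSAT} applies this idea to a relative of \SRWA{} with considerable success~\cite{LW20}.

\subsection{Studying the Best Choice of Clauses}

Lorenz and Wörz~\cite{WL21,LW22} model this technique by the algorithm \Alfa{}. It takes a pool $\pool$ of clauses implied by the input $F$, keeps each of them with probability $p$, and runs an SLS solver on $F\cup L$, where $L$ is the set of kept clauses. The expected number of flips is a function of $L$, and its law is called the \emph{hardness distribution}. In their experiments, the pool consists of the resolvents of width at most four. In their theoretical analysis, it is an arbitrary set of implied clauses of one fixed width.

They fit Johnson SB distributions to the data and interpret the location parameter $\xi$, the left endpoint of the support, as an inherent hardness that the added clauses cannot reduce. This quantity makes sense without any fit. For $0<p<1$, the left endpoint of the hardness distribution is the expected runtime under the best set $L\subseteq\pool$. This leads to our question.

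\begin{quote}
\emph{Does inherent hardness exist? How slow can the walk be on a $k$-CNF formula after the best possible set of implied clauses of width at most $w$ has been added?}
\end{quote}

\subsection{Our Results}

\subsubsection{Implied Clauses of Bounded Width}

As in~\cite{LW22}, formulas are sets of clauses, the original clauses are kept, and no variables are added. Let $\Xi_\infty(n)$ be the largest inherent hardness of a satisfiable $k$-CNF formula with at most $n$ variables, when the pool contains all implied clauses of width at most $w$ and \SRWA{} is never restarted. Let $\Xi_*(n)$ be the same quantity when the restart time is also chosen optimally (Definition~\ref{def:xi}).

\begin{theorem}[Main Theorem]\label{thm:main}
Fix integers $k\ge3$ and $w\ge k$.
\begin{enumerate}[(a)]
\item If $w<2k-2$, then
\[
\Xi_*(n)=\left(\frac{2(k-1)}{w}\right)^{n+o(n)}
\qquad\text{and}\qquad
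\Xi_\infty(n)=\left(\frac{k-1}{w-k+1}\right)^{n+o(n)} .
\]
\item If $w=2k-2$, then $\Xi_*(n)$ and $\Xi_\infty(n)$ are $\Omega(n^2)$. Both are $O(n^2)$ for $k\ge4$ and $O(n^{7/3})$ for $k=3$.
\item If $w>2k-2$, then $\Xi_*(n)$ and $\Xi_\infty(n)$ are $\Theta(n)$.
\end{enumerate}
\end{theorem}

For $w=k$, the base in (a) is Schöning's constant. His analysis thus remains tight even after the best implied $k$-clauses have been added. Each further unit of width lowers the base, until it reaches $1$ at $w=2k-2$. For $3$-CNF formulas, width three leaves the worst case at $(4/3)^{n+o(n)}$, width four makes it polynomial, and width five makes it linear.

The upper bounds are existence statements, because their clauses are built from a solution. Most of the work lies in the lower bounds, which must hold against someone who knows every solution. They remain valid if the added clauses are exchanged during the run (Remark~\ref{rem:adaptive}).

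\subsubsection{Resolvents and the Other End of the Support}

Every clause used in the upper bounds is subsumed by a clause of $F$, so a standard preprocessor would delete it. Resolvents cannot replace these clauses. For every $k\ge3$, there are $k$-CNF formulas on which \SRWA{} needs $n^{-O(1)}(2(k-1)/k)^n$ expected flips for every restart time and every set of resolvents of arbitrary width (Theorem~\ref{thm:res}). The two kinds of pools in~\cite{LW22} therefore have very different worst cases.

The same tools locate the right endpoint for uniquely satisfiable formulas when $w>k$ (Proposition~\ref{prop:right}). For example, take any uniquely satisfiable $3$-CNF formula and the pool of all implied clauses of width at most four. Without restarts, its hardness distribution contains both a value $O(n^{7/3})$ and a value of at least $3^{n-o(n)}$.

\subsection{Previous Work on Added Clauses and Random Walks}

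Resolvents were added to local search experimentally in~\cite{CI96,APSS05}. Wei and Selman~\cite{WS02} studied chain formulas and accelerated random walks with implied clauses that express long-range dependencies. For a different algorithm, bounded resolution is known to improve the worst case~\cite{PPSZ05}.

The closest precursor of our upper bounds is~\cite{LW20}. Its experiments show that clauses with many literals true under a fixed solution help, and that ``deceptive'' clauses with only one such literal harm. The artificial clauses used there are implied because they contain a backbone literal. Ours contain an original clause instead, so they exist for every satisfiable formula. We analyze them with the distance arguments of Papadimitriou~\cite{Pap91} and Schöning~\cite{Sch02}. That the walk is efficient when some assignment satisfies half of the literals of every clause is known, see~\cite{AGH17}. In our setting, the original clauses stay in the formula and may violate this condition.

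Exponential lower bounds for local search are known for crafted formulas~\cite{Hir00}, for planted and random formulas~\cite{ABS07,CHH17}, and for recent expander-based constructions~\cite{GHJ26}. The classical hard example for the walk consists of unit clauses and all $3$-clauses with exactly one positive literal, see~\cite[Chapter~11]{Pap94}. Theorem~\ref{thm:res} is a short extension of this example. These results concern a fixed formulation. The classical example does not suffice for Theorem~\ref{thm:main}, since it has a unique solution and hence implies every clause that this solution satisfies. We know of no earlier result that determines the worst case over all extensions by implied clauses of a given width.

\subsection{Outline of This Paper}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:upper} proves the upper bounds. Section~\ref{sec:barrier} provides two lemmas for lower bounds and applies them to resolvents and to the right endpoint. Section~\ref{sec:lower} constructs the hard formulas and completes the proof of Theorem~\ref{thm:main}. Section~\ref{sec:conclusion} lists open questions. One auxiliary construction is deferred to the appendix.

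\section{Preliminaries}\label{sec:prelim}

\subsection{Basic Notation}

A \emph{clause} is a set of literals over distinct variables, and its \emph{width} is its size. A \emph{formula} is a set of clauses. It is a \emph{$k$-CNF} formula if all widths are at most $k$. A satisfying assignment is called a \emph{solution}. We write $\Imp_w(F)$ for the set of clauses over $\Vars(F)$ of width at most $w$ that are satisfied by every solution of $F$. We write $\Res^*(F)$ for the closure of $F$ under resolution, with no bound on the width.

Throughout, $k\ge3$ and $w\ge k$ are fixed, and implicit constants may depend on them. We set
\[
q:=\frac{w-k+1}{w},\qquad
\rho:=\frac{1-q}{q}=\frac{k-1}{w-k+1},\qquad
\beta:=2(1-q)=\frac{2\rho}{1+\rho}=\frac{2(k-1)}{w}.
\]
The conditions $w<2k-2$, $q<1/2$, $\rho>1$, and $\beta>1$ are equivalent.

\subsection{The Random Walk and Inherent Hardness}

On a satisfiable formula $G$, \SRWA{} starts from a uniformly random assignment. As long as the current assignment is not a solution, it chooses a falsified clause of $G$ uniformly at random and flips a uniformly random variable of this clause. Let $\T$ be the number of flips until a solution is reached.

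With restart time $t\ge1$, the walk is started afresh after every $t$ flips. As in the pseudocode of~\cite{LW22}, the assignment is tested before each flip, so a try succeeds if $\T<t$. The expected total number of flips is
\[
H_t(G):=\frac{\EE[\min\{\T,t\}]}{\PP[\T<t]},\qquad\text{and}\qquad H_\infty(G):=\EE[\T].
\]

\begin{definition}\label{def:xi}
Let $\pool$ be a set of clauses implied by a satisfiable formula $F$, and let $t\in\{1,2,\dots\}\cup\{\infty\}$. The \emph{inherent hardness} of $F$ is
\[
\xi_t(F,\pool):=\min_{L\subseteq\pool}H_t(F\cup L).
\]
With $F$ ranging over the satisfiable $k$-CNF formulas with at most $n$ variables, we set
\[
\Xi_\infty(n):=\max_F\,\xi_\infty\big(F,\Imp_w(F)\big),\qquad
\Xi_*(n):=\max_F\,\inf_t\,\xi_t\big(F,\Imp_w(F)\big).
\]
\end{definition}

Note that $\Xi_*(n)\le\Xi_\infty(n)$.

\section{Subsumed Clauses Speed Up the Walk}\label{sec:upper}

In this section, $F$ is a $k$-CNF formula with $n$ variables and $\sigma$ is one of its solutions. A literal is \emph{correct} if it is true under $\sigma$. A variable is \emph{wrong} if its current value differs from its value under $\sigma$. The \emph{distance} is the number of wrong variables. In a falsified clause, the correct literals are exactly those whose variables are wrong.

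\subsection{Design of the Added Clauses}

\begin{definition}
Let $L_\sigma$ be the set of all clauses of width exactly $w$ that arise from a clause of $F$ by adding correct literals over $\Vars(F)$.
\end{definition}

Clearly, $L_\sigma\subseteq\Imp_w(F)$. A clause of $L_\sigma$ has at most $k-1$ incorrect literals, so at least a fraction $q$ of its literals is correct. For $w>k$, these clauses outnumber the original ones unless the walk is close to $\sigma$.

\begin{lemma}\label{lem:dilution}
There is a constant $c>0$ such that, from every non-solution at distance $d$, a flip of \SRWA{} on $F\cup L_\sigma$ decreases the distance with probability at least
\[
q_d:=\max\{1/w,\ q-c\,d^{\,k-w}\}.
\]
For $(k,w)=(3,4)$, the same holds with $q_d:=\frac12-\frac{1}{3(d+1)}$.
\end{lemma}

\begin{proof}
Every clause has a correct literal and width at most $w$. This gives the bound $1/w$ and settles the case $w=k$. It also settles all $d<3w$ if $c$ is large enough.

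Let $w>k$ and $d\ge3w$, and suppose that $f$ clauses of $F$ are falsified. Each such clause $C$ stays falsified when we add the correct literals of any $w-|C|$ wrong variables outside $C$. There are at least $\binom{d-k}{w-|C|}\ge\binom{d-k}{w-k}$ ways to do so. A clause of $L_\sigma$ contains at most $2^w$ clauses of $F$. Hence at least $f\,2^{-w}\binom{d-k}{w-k}$ clauses of $L_\sigma$ are falsified, and a clause of $F$ is chosen with probability $O(d^{\,k-w})$. The first claim follows.

Now let $(k,w)=(3,4)$. Call a clause \emph{bad} if it has one correct and two incorrect literals. In every other clause of $F\cup L_\sigma$, at least half of the literals are correct. Suppose that $f$ bad clauses are falsified. Each has $d-1$ falsified extensions in $L_\sigma$, and each extension contains at most two bad clauses. So at least $f+f(d-1)/2$ clauses are falsified, and a bad one is chosen with probability at most $2/(d+1)$. The distance thus decreases with probability at least $\frac12-\frac16\cdot\frac{2}{d+1}$.
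\end{proof}

\subsection{The Runtime Without Restarts}

\begin{proposition}\label{prop:upper}
It holds that
\[
H_\infty(F\cup L_\sigma)\le
\begin{cases}
n^{O(1)}\rho^n & \text{if } w<2k-2,\\
O(n^{7/3}) & \text{if } w=2k-2 \text{ and } k=3,\\
O(n^2) & \text{if } w=2k-2 \text{ and } k\ge4,\\
O(n) & \text{if } w>2k-2.
\end{cases}
\]
\end{proposition}

\begin{proof}
Take $q_d\ge1/w$ from Lemma~\ref{lem:dilution} and put $\theta_d:=(1-q_d)/q_d$. Define $\tau_{n+1}:=0$ and $\tau_d:=w+\theta_d\tau_{d+1}$ for $d=n,\dots,1$. Give an assignment at distance $d$ the potential $\tau_1+\dots+\tau_d$. Until a solution is found, the expected change of the potential in one flip is at most
\[
-q_d\tau_d+(1-q_d)\tau_{d+1}=-wq_d\le-1 .
\]
The potential is non-negative, so
\begin{equation}\label{eq:hitting}
\EE[\T]\le\sum_{d=1}^n\tau_d=w\sum_{1\le d\le i\le n}\ \prod_{l=d}^{i-1}\theta_l .
\end{equation}

If $w<2k-2$, then $\theta_l\le\rho\,(1+O(1/l))$, and each product is at most $n^{O(1)}\rho^n$.

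If $(k,w)=(3,4)$, then $\theta_l=1+\frac{4}{3l+1}\le(1+1/l)^{4/3}$. The products are at most $(i/d)^{4/3}$, and their sum is $O(n^{7/3})$.

If $w=2k-2$ and $k\ge4$, then $\theta_l=1+O(l^{-2})$, and each product is $O(1)$.

If $w>2k-2$, then $\theta_l\le w-1$ and $\theta_l\to\rho<1$. The products decay geometrically in $i-d$, uniformly in $d$, so \eqref{eq:hitting} is $O(n)$.
\end{proof}

\subsection{Allowing Restarts}

Below the threshold, restarts lower the base from $\rho$ to $\beta$. The calculation follows~\cite{Sch02}.

\begin{proposition}\label{prop:upperrestart}
If $w<2k-2$, then $H_{kn}(F\cup L_\sigma)\le\beta^{n+o(n)}$, uniformly in $F$.
\end{proposition}

\begin{proof}
Let $d_0:=\lfloor qn\rfloor$, $j:=\lceil qd_0/(1-2q)\rceil$, and $s:=d_0+2j$. Then $j=qs+O(1)$. Since $\frac{q}{1-2q}=\frac{w-k+1}{2k-2-w}\le k-2$, we also have $s\le(k-2)n+2$.

By Lemma~\ref{lem:dilution}, there is $q'=q-o(1)$ such that a flip at distance greater than $\sqrt n$ decreases the distance with probability at least $q'$. Couple these flips with independent coins of success probability $q'$, so that a success forces a decrease. Suppose that the walk starts at distance $d_0$ and that exactly $j$ of the first $s$ coins fail. Then within $s$ flips it finds a solution or reaches distance at most $\sqrt n$. From such a distance, it finds a solution within $\sqrt n$ further flips with probability at least $w^{-\sqrt n}$. For large $n$, this takes fewer than $kn$ flips in total. Therefore,
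\begin{align*}
\PP[\T<kn]&\ge 2^{-n}\binom{n}{d_0}\binom{s}{j}\,q^{d_0+j}(1-q)^{j}\,e^{-o(n)}\\
&=\beta^{-n}\left[\binom{n}{d_0}q^{d_0}(1-q)^{n-d_0}\right]\left[\binom{s}{j}q^{j}(1-q)^{s-j}\right]e^{-o(n)} .
\end{align*}
Each bracket is a binomial probability at a point within $O(1)$ of the mean, and hence is $\Omega(n^{-1/2})$. The claim follows from $H_{kn}\le kn/\PP[\T<kn]$.
\end{proof}

\section{Barriers for the Walk}\label{sec:barrier}

\subsection{Two Lemmas for Lower Bounds}

The first lemma handles all restart times at once.

\begin{lemma}\label{lem:restart}
Suppose that the walk on $G$ satisfies $\PP[\T\le s]\le a+bs$ for all integers $s\ge0$, where $0\le a\le1/4$ and $b>0$. Then $H_\infty(G)\ge\frac1{8b}$, and $H_t(G)\ge\frac{1}{8(a+b)}$ for every $t$.
\end{lemma}

\begin{proof}
We have $\EE[\min\{\T,t\}]=\sum_{0\le s<t}\PP[\T>s]$, and $\PP[\T>s]\ge1/2$ for $s\le1/(4b)$. If $t>1/(4b)$, the sum is at least $1/(8b)$. Otherwise it is at least $t/2$, while $\PP[\T<t]\le(a+b)t$.
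\end{proof}

The second lemma is the usual gambler's ruin comparison. Given a set $X\subseteq\Vars(G)$, the \emph{level} of an assignment is the number of variables in $X$ with value $1$. For a non-solution, let $\pup$ and $\pdown$ be the probabilities that the next flip raises and lowers the level, respectively.

\begin{lemma}\label{lem:barrier}
Suppose that every solution of $G$ has level at least $U\ge1$. Let $\gamma>1$, and let $0<r_v\le\gamma$ for $1\le v<U$. Assume the following for each such $v$.
\begin{enumerate}
\item[$(*)$] From every assignment of level $v$, the probability that the next flip of a variable in $X$ lowers the level is at least $r_v$ times the probability that it raises the level.
\end{enumerate}
Then, with $R:=\prod_{v=1}^{U-1}r_v$, we have for all integers $s\ge0$ that
\[
\PP[\T\le s]\le\frac{1}{(\gamma-1)R}\left(\frac{1+\gamma}{2}\right)^{|X|}+\frac sR .
\]
\end{lemma}

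Condition $(*)$ holds in particular if $\pdown\ge r_v\pup$ at every assignment of level $v$. To see this, sum the inequality over the steps until the level changes.

\begin{proof}
Define $g(v):=\sum_{l=0}^{\min\{v,U\}-1}\prod_{i=1}^{l}r_i$. Then $g(v)\le\gamma^v/(\gamma-1)$ for all $v$, and $g(v)\ge R$ for $v\ge U$. For $1\le v<U$, we have
\[
g(v+1)-g(v)=r_v\big(g(v)-g(v-1)\big).
\]
Let $\boldsymbol u_j$ be the level after $j$ flips of variables in $X$, frozen as soon as it is at least $U$. By $(*)$, the expected increment of $g(\boldsymbol u_j)$ is at most $0$ at the levels $1,\dots,U-1$. At level $0$, it is at most $g(1)=1$. Since $\boldsymbol u_0$ is binomial with parameters $|X|$ and $1/2$, we get
\[
\EE[g(\boldsymbol u_s)]\le\EE[g(\boldsymbol u_0)]+s\le\frac{1}{\gamma-1}\left(\frac{1+\gamma}{2}\right)^{|X|}+s .
\]
The event $\T\le s$ implies $g(\boldsymbol u_s)\ge R$, so Markov's inequality finishes the proof.
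\end{proof}

\subsection{Resolvents Do Not Improve the Worst Case}

\begin{theorem}\label{thm:res}
Let $k\ge3$, and let $F_n$ consist of all clauses over $x_1,\dots,x_n$ of width at most $k$ with exactly one positive literal. For every restart time $t$,
\[
\xi_t\big(F_n,\Res^*(F_n)\big)\ge n^{-O(1)}\left(\frac{2(k-1)}{k}\right)^{n}.
\]
Moreover, $\xi_\infty(F_n,\Res^*(F_n))\ge n^{-O(1)}(k-1)^n$.
\end{theorem}

\begin{proof}
The only solution sets all variables to $1$. We take $X=\Vars(F_n)$ and $U=n$. Resolution preserves the property of having exactly one positive literal, so every clause of $\Res^*(F_n)$ has it.

Fix $L\subseteq\Res^*(F_n)$ and an assignment of level $v$ with $1\le v<n$. For $j\le k-1$, exactly $(n-v)\binom vj$ falsified clauses of $F_n\cup L$ have $j$ negative literals. Hence a clause with at most $k-2$ negative literals is chosen with probability $O(1/v)$, which gives
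\[
\pup\le\frac{\pdown}{k-1}+O(1/v).
\]
A unit clause is chosen with probability at most $1/2$, so $\pdown\ge1/4$. Thus Lemma~\ref{lem:barrier} applies with $\gamma=k-1$ and $r_v=(k-1)/(1+c/v)$ for a constant $c$. Then $R\ge n^{-O(1)}(k-1)^n$, and Lemma~\ref{lem:restart} gives both bounds.
\end{proof}

The formula $F_n$ contains all its prime implicates, namely the unit clauses. Hence adding prime implicates does not improve the worst case either.

\subsection{The Right Endpoint of the Support}

The deceptive clauses of~\cite{LW20} can make any uniquely satisfiable formula as hard as Schöning's bound for width $w$ permits, up to a factor $e^{o(n)}$.

\begin{proposition}\label{prop:right}
Let $w>k$, and let $F$ be a $k$-CNF formula with $n$ variables and exactly one solution. There is a set $L\subseteq\Imp_w(F)$ with $H_\infty(F\cup L)\ge(w-1)^{n-o(n)}$ and $H_t(F\cup L)\ge(2(w-1)/w)^{n-o(n)}$ for every $t$.
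\end{proposition}

\begin{proof}
After renaming literals, the solution sets all variables to $1$. Let $L$ consist of all clauses of width at most $w$ with exactly one positive literal. Take $X=\Vars(F)$, $U=n$, $\gamma=w-1$, and $\eta=n/(\log n)^2$.

At a level $v\in[\eta,n-\eta]$, there are $(n-v)\binom{v}{w-1}=\Omega(\eta^w)$ falsified clauses of width $w$. All narrower clauses together number $O(n^{w-1})$. So we may take $r_v=(1-o(1))\gamma$. At each of the $O(\eta)$ other levels with $1\le v<n$, some clause $\overline y\lor x$ is falsified, so we may take $r_v=n^{-O(1)}$. Thus $R\ge\gamma^{n-o(n)}$, and Lemmas~\ref{lem:barrier} and~\ref{lem:restart} apply.
\end{proof}

\section{Formulas That Resist All Narrow Implied Clauses}\label{sec:lower}

Until the final proof of this section, we assume $k\le w\le2k-2$.

\subsection{Proof Overview}

We want a formula whose solutions consist almost entirely of ones, while its narrow implied clauses have at least $k-1$ negative literals. Such a clause lowers the level at least $\rho$ times as often as it raises it. Not all implied clauses can be of this kind, since the all-zero assignment must be excluded. We make the exceptions rare.

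\begin{description}
\item[Construction.] The variables are split into many blocks, each carrying a dense Horn formula. A control formula on constantly many further variables forces all but a few blocks to consist of ones. It leaves open which blocks are exempt.
\item[Step 1.] This freedom rules out almost all helpful clauses. With blocks of size $N$, only $O(N^{k-1})$ narrow implied clauses have fewer than $k-1$ negative block literals.
\item[Step 2.] Unless the level is close to a multiple of $N$, far more Horn clauses than that are falsified. The exceptions are then rarely chosen.
\item[Step 3.] Near the multiples of $N$, the exceptions may dominate. They could let the walk finish the blocks one by one and never lose a finished block, which would ruin the exponent. Guard clauses prevent this by always offering a way down.
\end{description}

\subsection{Construction of the Formulas}

The control formula is unsatisfiable, but its small parts are robustly satisfiable. Recall that an unsatisfiable formula is \emph{minimally unsatisfiable} if deleting any one clause makes it satisfiable.

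\begin{lemma}\label{lem:gadget}
For every $k\ge3$, there is a minimally unsatisfiable formula $\Gamma=\{D_0,D_1,\dots,D_m\}$ with clauses of width exactly $k-1$ that has the following property. Given any at most $2k-1$ clauses of $\Gamma$, every assignment to at most $k-2$ variables extends to an assignment satisfying these clauses.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:gadget}.
\end{proof}

Fix such a formula $\Gamma$. The number $m$ depends only on $k$.

\begin{definition}\label{def:formula}
Let $B\ge m$ and $N\ge k$. Let $X$ be the union of disjoint \emph{blocks} $X_1,\dots,X_B$ of $N$ variables each. For every set $A=\{i_1<\dots<i_m\}\subseteq\{1,\dots,B\}$, take a copy $\Gamma^A=\{D_0^A,\dots,D_m^A\}$ of $\Gamma$ on fresh variables. Let $Z$ be the set of all these fresh variables. The formula $F_{B,N}$ consists of
\begin{enumerate}[(i)]
\item the \emph{Horn clauses} $\overline{y_1}\lor\dots\lor\overline{y_{k-1}}\lor x$, for all distinct $y_1,\dots,y_{k-1},x$ in a common block;
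\item the \emph{selector clauses} $D_j^A\lor x$, for all $A$, all $1\le j\le m$, and all $x\in X_{i_j}$;
\item the \emph{guard clauses} $D_0^A\lor x$ and $D_0^A\lor\overline x$, for all $A$ and all $x\in X$.
\end{enumerate}
\end{definition}

All clauses have width exactly $k$. We keep $B$ fixed and let $N\to\infty$. Implicit constants may now depend on $B$, and in particular $|Z|=O(1)$. Levels refer to the set $X$. A block is \emph{full} if all its variables have value $1$. We put
\[
U:=(B-m+1)N .
\]
At a level below $U$, at most $B-m$ blocks are full. Hence at least $m$ blocks contain a variable with value $0$.

\subsection{Analysis of the Walk}

\paragraph{Step 1: The Solutions and the Implied Clauses}

Call a clause \emph{regular} if it has at least $k-1$ negative literals over $X$, and \emph{exceptional} otherwise.

\begin{lemma}\label{lem:implied}
The formula $F_{B,N}$ is satisfiable, and each of its solutions has level at least $U$. The set $\Imp_w(F_{B,N})$ contains $O(N^{k-1})$ exceptional clauses.
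\end{lemma}

\begin{proof}
Consider an assignment of level below $U$, and let $A$ index $m$ blocks that are not full. Since $\Gamma^A$ is unsatisfiable, some $D_j^A$ is falsified. If $j\ge1$, a selector clause is falsified. If $j=0$, a guard clause is falsified. So the assignment is not a solution.

Now let $K$ be an exceptional clause of width at most $w$ with at most $k-2$ literals over $Z$. We construct a solution that falsifies $K$. Let $I$ index the blocks that contain a variable of $K$, so that $|I|\le w\le2k-2$.
\begin{itemize}
\item In the blocks indexed by $I$, set the variables that occur negatively in $K$ to $1$, and all others to $0$. Make all remaining blocks full.
\item Set the variables of $Z$ that occur in $K$ so that their literals in $K$ are false.
\item In each copy $\Gamma^A$, extend this partial assignment so that it satisfies $D_0^A$ and all $D_j^A$ with $i_j\in I$. These are at most $2k-1$ clauses, so Lemma~\ref{lem:gadget} applies.
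\end{itemize}
The resulting assignment falsifies $K$. Every block is full or has at most $k-2$ ones, so the Horn clauses are satisfied. A selector clause $D_j^A\lor x$ is satisfied by $D_j^A$ if $i_j\in I$, and by $x$ otherwise. The guard clauses are satisfied by $D_0^A$. Taking $K$ to be empty shows in particular that $F_{B,N}$ is satisfiable.

It follows that every exceptional clause in $\Imp_w(F_{B,N})$ has at least $k-1$ literals over $Z$. It thus has at most $w-k+1\le k-1$ literals over $X$. There are $O(N^{k-1})$ such clauses.
\end{proof}

In the next two steps, the walk runs on $F_{B,N}\cup L$ for an arbitrary $L\subseteq\Imp_w(F_{B,N})$. All clauses of this formula lie in $\Imp_w(F_{B,N})$, and no estimate depends on $L$.

\paragraph{Step 2: Levels Far From the Multiples of $N$}

\begin{lemma}\label{lem:drift}
Let $2kB\le\eta\le N/2$. There is $\delta=O(N^{k-2}/\eta^{k-1})$ with the following property. If the level is below $U$ and differs by at least $\eta$ from every multiple of $N$, then
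\[
\pup\le\frac{\pdown}{\rho}+\delta\qquad\text{and}\qquad\pdown\ge\frac{1-\delta}{2}.
\]
\end{lemma}

\begin{proof}
Some block has $h$ ones with $\eta/B\le h\le N-\eta/B$. Otherwise, the number of ones in each block would differ by less than $\eta/B$ from $0$ or $N$, and the level would differ by less than $\eta$ from a multiple of $N$.

In this block, $(N-h)\binom{h}{k-1}$ Horn clauses are falsified. This number is $\Omega(N\eta^{k-1})$ if $h\le N/2$. If $h>N/2$, it is $\Omega(\eta N^{k-1})$, and hence again $\Omega(N\eta^{k-1})$. By Lemma~\ref{lem:implied}, an exceptional clause is therefore chosen with probability at most $\delta=O(N^{k-2}/\eta^{k-1})$.

A regular clause has at least $k-1$ negative and at most $w-k+1$ positive literals over $X$. In a falsified clause, flipping the variable of a negative literal lowers the level, and flipping the variable of a positive literal raises it. Given that a particular regular clause is chosen, the level thus falls with probability at least $(k-1)/w\ge1/2$. It also falls with at least $\rho$ times the probability that it rises. Averaging over the chosen clause gives both inequalities.
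\end{proof}

\paragraph{Step 3: There Is Always a Way Down}

\begin{lemma}\label{lem:down}
There is a constant $c$ such that the following holds for large $N$. From every assignment of level $v$ with $1\le v<U$, the next flip of a variable in $X$ lowers the level with probability at least $N^{-c}$.
\end{lemma}

\begin{proof}
Let $A$ index $m$ blocks that are not full. By minimal unsatisfiability, some assignment $\zeta$ to $\Vars(\Gamma^A)$ satisfies $D_1^A,\dots,D_m^A$ and falsifies $D_0^A$. We describe a short sequence of moves that is open to the walk.

As long as $D_0^A$ is satisfied, some $D_j^A$ with $j\ge1$ is falsified. The block $X_{i_j}$ contains a variable $x$ with value $0$, so the selector clause $D_j^A\lor x$ is falsified. Since $\zeta$ satisfies $D_j^A$, this clause contains a variable of $\Gamma^A$ whose current value differs from its value under $\zeta$. Choose this clause and flip this variable. Such a move leaves $X$ untouched and reduces the distance to $\zeta$. After at most $|\Vars(\Gamma)|$ moves, $D_0^A$ is falsified.

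Since $v\ge1$, some $y\in X$ has value $1$. The guard clause $D_0^A\lor\overline y$ is now falsified. Choose it and flip $y$.

The formula has $O(N^w)$ clauses, so each prescribed move has probability $\Omega(N^{-w})$. There are at most $|\Vars(\Gamma)|+1$ moves.
\end{proof}

\subsection{Putting Everything Together}

\begin{proposition}\label{prop:lower}
Let $w<2k-2$, and fix $B\ge m$ with $\beta^B>\rho^{m-1}$. Then, uniformly over all $L\subseteq\Imp_w(F_{B,N})$ and all restart times $t$,
\[
H_t(F_{B,N}\cup L)\ge\beta^{BN}\rho^{-(m-1)N}e^{-o(N)}
\quad\text{and}\quad
H_\infty(F_{B,N}\cup L)\ge\rho^{(B-m+1)N}e^{-o(N)} .
\]
\end{proposition}

\begin{proof}
Use Lemma~\ref{lem:drift} with $\eta=N/(\log N)^2$. Then $\delta=O((\log N)^{2k-2}/N)=o(1)$. If a level $v<U$ differs by at least $\eta$ from every multiple of $N$, then $\pdown\ge1/4$ for large $N$, and so $\pup\le(1/\rho+4\delta)\pdown$. Hence condition $(*)$ holds with $r_v=\rho/(1+4\rho\delta)$. At the $O(\eta)$ remaining levels, it holds with $r_v=N^{-c}$ by Lemma~\ref{lem:down}. Since $\eta\log N=o(N)$, we obtain
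\[
R\ge\left(\frac{\rho}{1+4\rho\delta}\right)^{U-1}\big(\rho N^{c}\big)^{-O(\eta)}=\rho^{U}e^{-o(N)} .
\]
Lemma~\ref{lem:barrier} with $\gamma=\rho$ now gives $\PP[\T\le s]\le a+bs$, where
\[
a=\left(\frac{1+\rho}{2}\right)^{BN}\rho^{-U}e^{o(N)}=\beta^{-BN}\rho^{(m-1)N}e^{o(N)},
\qquad b=\rho^{-U}e^{o(N)} .
\]
For large $N$, we have $b\le a\le1/4$ by the choice of $B$. Lemma~\ref{lem:restart} yields both bounds.
\end{proof}

At the threshold, the walk has almost no upward drift on a range of $\Omega(N)$ levels that it must cross.

\begin{proposition}\label{prop:critical}
Let $w=2k-2$ and $B=4m$, and let $N$ be divisible by four. Then $H_t(F_{B,N}\cup L)=\Omega(N^2)$, uniformly over all $L\subseteq\Imp_w(F_{B,N})$ and all restart times $t$.
\end{proposition}

\begin{proof}
Put $v_1:=3mN+N/4$ and $v_2:=3mN+3N/4$, so that $v_2<U$. Here $\rho=1$. Lemma~\ref{lem:drift} with $\eta=N/4$ gives $\pup-\pdown\le O(1/N)$ at all levels in $[v_1,v_2]$. The initial level is binomial with mean $2mN$, so it exceeds $v_1$ with probability $e^{-\Omega(N)}$.

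Suppose that the initial level is at most $v_1$. The walk must then reach level $v_2$ before it finds a solution. Until that time, consider the potential $g(v):=(\max\{v-v_1,0\})^2$, which starts at $0$. At levels $v\le v_1$, it increases by at most $1$ in one flip. For $v_1<v<v_2$, its expected increment is
\[
2(v-v_1)(\pup-\pdown)+\pup+\pdown\le O(1).
\]
Since $g(v_2)=N^2/4$, Markov's inequality for the stopped potential gives
\[
\PP[\T\le s]\le e^{-\Omega(N)}+O(s/N^2).
\]
Lemma~\ref{lem:restart} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All upper bounds follow from Propositions~\ref{prop:upper} and~\ref{prop:upperrestart}.

For the lower bounds in (a), fix a large $B$ and let $N=\lfloor(n-|Z|)/B\rfloor$. Then $F_{B,N}$ has at most $n$ variables, and Proposition~\ref{prop:lower} gives
\[
\liminf_{n\to\infty}\frac{\log\Xi_*(n)}{n}\ge\log\beta-\frac{m-1}{B}\log\rho,
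\qquad
\liminf_{n\to\infty}\frac{\log\Xi_\infty(n)}{n}\ge\Big(1-\frac{m-1}{B}\Big)\log\rho .
\]
Since $m$ does not depend on $B$, we can let $B\to\infty$.

The lower bound in (b) is Proposition~\ref{prop:critical}, with $N$ the largest multiple of four for which $BN+|Z|\le n$.

For (c), take the formula consisting of $n$ positive unit clauses. Whatever is added, $\T$ is at least the number of zeros in the initial assignment. This number exceeds $n/4$ with probability $1-e^{-\Omega(n)}$. Thus $\PP[\T\le s]\le e^{-\Omega(n)}+4s/n$, and Lemma~\ref{lem:restart} gives $\Omega(n)$.
\end{proof}

\begin{remark}\label{rem:adaptive}
Lorenz and Wörz~\cite{LW22} point out that one can exchange the added clauses while keeping the current assignment. The lower bounds of Theorems~\ref{thm:main} and~\ref{thm:res} survive even if $L$ is chosen anew from the pool before every flip, depending on the whole past. Indeed, the one-step estimates hold for every $L$, and the moves in Lemma~\ref{lem:down} use only original clauses. So the bounds $\PP[\T\le s]\le a+bs$ hold for each try, conditionally on the earlier tries. By the proof of Lemma~\ref{lem:restart}, the conditional expected length of a try is at least $\frac{1}{8(a+b)}$ times its conditional success probability. Summing over the tries gives the same bounds as before.
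\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have studied the left endpoint of the hardness distribution of \Alfa{} with \SRWA{}, in the worst case over satisfiable $k$-CNF formulas with $k\ge3$.
\begin{enumerate}
\item For the pool of all implied clauses of width at most $w$, where $w\ge k$, it is exponential exactly when $w<2k-2$. The base is $2(k-1)/w$ with the best restart time and $(k-1)/(w-k+1)$ without restarts.
\item For the pool of all resolvents and the best restart time, the base remains Schöning's constant $2(k-1)/k$, however wide the resolvents are.
\end{enumerate}

Several questions remain. For $3$-CNF formulas and width four, we have not determined the exponent between $2$ and $7/3$. Our exponential lower bounds use $\Theta(n^k)$ original clauses, which can neither be deleted nor be outweighed by repeated clauses. We do not know the trade-off for sparse formulas, or when deletions and repetitions are allowed. Finally, solvers such as \texttt{probSAT} choose their flips using break counts, and our analysis does not apply to them.

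\appendix

\section{A Proof of Lemma~\ref{lem:gadget}}\label{app:gadget}

We combine two standard arguments: the deletion method of Erdős~\cite{Erd59}, and Hall's theorem as used by Tovey~\cite{Tov84}.

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
Let $V$ be large. Draw $M:=2^{k+3}V$ clauses independently and uniformly from the clauses of width $k-1$ over $V$ variables. The number of draws falsified by a fixed assignment is binomial with mean $16V$. By the Chernoff bound, it is at most $8V$ with probability at most $e^{-2V}$. Hence, with probability $1-o(1)$, each of the $2^V$ assignments falsifies more than $8V$ draws.

For $1\le j\le2k-1$, call a set of $j$ draws \emph{dense} if its clauses together contain at most $j(k-2)$ variables. The expected number of dense sets of size $j$ is at most
\[
M^j\cdot V^{j(k-2)}\cdot O\big(V^{-j(k-1)}\big)=O(1).
\]
So there is an outcome in which every assignment falsifies more than $8V$ draws and at most $V$ sets are dense. Delete one draw from each dense set. The remaining clauses form an unsatisfiable formula without dense sets. Let $\Gamma$ be a minimally unsatisfiable subset of this formula.

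Now choose at most $2k-1$ clauses of $\Gamma$ and assign values to at most $k-2$ variables. Any $j\ge1$ of the chosen clauses contain at least
\[
j(k-2)+1-(k-2)=(j-1)(k-2)+1\ge j
\]
unassigned variables, where we used $k\ge3$. By Hall's theorem, the chosen clauses can be matched to distinct unassigned variables that they contain. Set each matched variable so that it satisfies its clause, and set the remaining variables arbitrarily.
\end{proof}

\end{document}
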